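# A ONE-PATH PROOF OF EQUILIBRIUM COLLAPSE IN SEQUENTIAL DELEGATED MENU DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An assistant that builds a menu over several rounds can adapt it to feedback, and a user who knows this can steer the menu. Anonymous (2027) proves that this adaptation is worthless in equilibrium when preferences are strict, each user type is sure of its final item, and these items form a reachable menu. We give a shorter proof at full strength. At every state, some slate used by the assistant keeps a given type's continuation value from rising, whatever is reported next. Following such slates along a single play shows that no type prefers another type's item. The same inequality shows that a deterministic assistant makes the final item certain, even when reports are mixed. The argument needs neither a one-shot deviation principle nor an imitation strategy.

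## 1 INTRODUCTION

A traveler comparing itineraries may click on one she dislikes, hoping that her assistant will then offer a better one. Anonymous (2027) models such interactions as *sequential delegated menu design*. The assistant adds items to a menu, the user reports an item after each round, and the user finally takes the best item revealed.

The main structural result of that paper is its collapse theorem (Theorem 5.3), which gives conditions under which an equilibrium is worth exactly as much as ignoring feedback. Its difficulty is that user optimality is imposed one report at a time, while the conclusion compares the final items of different types. We ask how directly one can pass from the former to the latter.

**(1) A short proof of collapse (Section 3).** The original proof makes this passage in three steps. Two backward inductions show that locally optimal reports are optimal against every Markov reporting strategy (Lemma F.5). A third handles deterministic assistants (Lemma F.6). A forward induction then shows that an imitating type reproduces the law of another type's public states (Proposition F.3). We replace all three steps by one chain of inequalities, which rests on the fact that an average is at least its smallest term. Appendix A contains the entire proof and invokes no outside result.

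**(2) Companion results (Section 4).** We also recover that paper's babbling and public-randomization theorems (its Theorems 5.1 and 5.4). Its other results are not treated here.

**Related work.** The model and the theorem statements are due to Anonymous (2027), whose proof of collapse is the only earlier one we know. We keep its closing step, which reveals the equilibrium items as one menu and then appeals to assistant optimality.

*Delegation and menus.* Replacing a mechanism by the set of its outcomes is a classical idea (Holmström, 1984; Alonso & Matouschek, 2008). Kleinberg & Kleinberg (2018, Lemma 1) use it for delegated search, and Zuo (2026, Theorem 2) gives a related reduction for dynamic pricing. These arguments begin with a best response to the whole mechanism. Here that property would first have to be derived, which is the role of Lemma F.5. Our proof bypasses it.

*Averaging along a path.* Descending a tree through children whose value is at most the average is the method of conditional expectations (Erdős & Selfridge, 1973). Our use of it is a pathwise counterpart of the supermartingale property of optimal values in gambling theory (Dubins & Savage, 1965). What we add is to choose slates by one type's values and reports by another type's strategy. Section 4 also uses babbling (Crawford & Sobel, 1982) and the memoryless rules of Derman & Strauch (1966).

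## 2 PRELIMINARIES

We recall the model of Anonymous (2027). Its additive feature structure plays no role, so we allow arbitrary utilities.

**Items and types.** The item set $X$ and the type set $\mathcal E$ are finite. The user's private type $\eta$ is drawn from a prior $p$ with support $\mathcal E_+$. Item $x$ is worth $U_\eta(x)$ to type $\eta$ and $\tilde U_a(x)$ to the assistant. We write $x^\star(A,\eta)$ for the best item of type $\eta$ in a nonempty menu $A$, with fixed tie-breaking.

**Interaction.** Start from $A_1=\varnothing$. In round $t=1,\dots,T$, the assistant picks a slate $S_t\subseteq X\setminus A_t$ from a nonempty feasible family $\mathcal S_t(A_t)$. The menu becomes $A_{t+1}=A_t\cup S_t\neq\varnothing$, and the user reports some $y_t\in A_{t+1}$. The *terminal item* is $x^\star_T=x^\star(A_{T+1},\eta)$. A menu is *horizon-reachable* if it equals $A_{T+1}$ for some feasible slate sequence.

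**Objective.** The *value* of an interaction is $\mathbb E[\tilde U_a(x_T^\star)]$, and its *loss* is $\mathbb E[\max_{x\in X}U_\eta(x)-U_\eta(x_T^\star)]$. Both depend only on the joint law of the type and the terminal item. Fix $\epsilon\ge0$. The interaction is *welfare-feasible* if its loss is at most $\epsilon$.

**Strategic users.** A public state $z=(t,A,q)$ records the round, the menu, and the assistant's belief. The initial state is $z_1=(1,\varnothing,p)$. A policy $\pi(S\mid z)$ draws slates, and a signaling rule $\sigma(y\mid z,S,\eta)$ draws reports. Slate $S$ and report $y$ lead to the state $z[S,y]=(t+1,A\cup S,q')$, with $q'$ given by (iv) below. This state does not depend on the true type.

A *play* is a sequence $z_1,S_1,y_1,\dots,z_{T+1}$ of feasible moves with $z_{t+1}=z_t[S_t,y_t]$. Strategies are specified along all plays, including those of probability zero. Let $V_\eta(z)$ be the expected utility of type $\eta$'s terminal item when $(\pi,\sigma)$ is followed from $z$. In particular, $V_\eta(T+1,A,q)=\max_{x\in A}U_\eta(x)$.

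**Definition 2.1** (Equilibrium). A triple $(\pi,\sigma,\mu)$ is a *welfare-feasible strategic assessment*, or *equilibrium* for short, if:

- **(i)** (welfare feasibility) its loss is at most $\epsilon$;
- **(ii)** (assistant optimality) with $(\sigma,\mu)$ fixed, no welfare-feasible policy has higher value;
- **(iii)** (user optimality) for all $z,S,\eta$, the distribution $\sigma(\cdot\mid z,S,\eta)$ is supported on maximizers of $y\mapsto V_\eta(z[S,y])$;
- **(iv)** (belief consistency) $q'$ is the Bayes update of $q$ under $\sigma$ when the report has positive probability, and is supplied by the selector $\mu$ otherwise.

**Benchmarks.** A *non-adaptive control* draws each slate from a distribution $\kappa_t(\cdot\mid A_t)$ that depends only on the round and the menu. The best value of a welfare-feasible control is $\mathrm{OPT}_{\rm nf}(\epsilon)$. The supremum of the values of welfare-feasible policies under truthful feedback is $\mathrm{OPT}(\epsilon)$. Truthful feedback means $y_t=x^\star(A_{t+1},\eta)$, although Section 3 applies equally to any other fixed choice model, such as multinomial logit.

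## 3 EQUILIBRIUM COLLAPSE ALONG A SINGLE PATH

We now state the collapse theorem, using the original labels for its conditions.

**(A1)** *Strict preferences:* every $U_\eta$ is injective.

**(A2)** *Non-binding reachability:* every $S\subseteq X\setminus A$ with $A\cup S\ne\varnothing$ is a feasible slate at $A$.

**(A3)** *Deterministic assistant behavior:* every $\pi(\cdot\mid z)$ is a point mass.

Under (A2), any nonempty menu is horizon-reachable: reveal it in round 1 and add nothing afterward.

**Definition 3.1** (Outcome determinacy). A triple $(\pi,\sigma,\mu)$ is *outcome-determinate* if each $\eta\in\mathcal E_+$ obtains some terminal item $\phi(\eta)$ with probability one. Its *image menu* is $\hat A=\{\phi(\eta):\eta\in\mathcal E_+\}$.

**Theorem 3.1** (Equilibrium collapse; Anonymous, 2027, Theorem 5.3). *Assume (A1), and let $(\pi,\sigma,\mu)$ be an equilibrium, where $\sigma$ may be mixed and type-dependent.*

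**(a)** *If it is outcome-determinate and its image menu is horizon-reachable, as always holds under (A2), then its value equals $\mathrm{OPT}_{\rm nf}(\epsilon)$, and $\mathrm{OPT}_{\rm nf}(\epsilon)\le\mathrm{OPT}(\epsilon)$.*

**(b)** *If (A3) holds, it is outcome-determinate.*

*Proof sketch.* Among the slates that $\pi$ uses, always take one that is no better than average for type $\eta$. Then $V_\eta$ never rises. If another type $\zeta$ supplies the reports, the play reveals $\phi(\zeta)$, so $\eta$ does not prefer that item to its own. The fixed menu $\hat A$ therefore reproduces the equilibrium. Under (A3), $V_\eta$ never rises on any play that can occur, which forces the terminal utility to be constant. Appendix A gives the full proof.

Part (a) allows the assistant to randomize. The original statement also assumes that a welfare-feasible control exists, but this follows from the other hypotheses. Our argument further extends to users who do not maximize expected utility (Remark A.1).

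## 4 BABBLING AND PUBLIC RANDOMIZATION

Two results accompany the collapse theorem. The first identifies the assistant's worst equilibrium and needs none of (A1)–(A3).

**Theorem 4.1** (Babbling; Anonymous, 2027, Theorem 5.1). *Suppose a welfare-feasible control exists. Then the least equilibrium value is $\mathrm{OPT}_{\rm nf}(\epsilon)$. It is attained by an equilibrium in which all types use the same reporting rule and the belief stays at $p$.*

*Proof sketch.* Pair uniformly random reports with an optimal control. See Appendix B.1.

In the *public-randomization variant*, there is a finite set of seeds, at least as numerous as the horizon-reachable menus. A *public policy* consists of a distribution $\nu$ on seeds and a deterministic policy $\pi^c$ for each seed $c$. The seed is drawn independently of the type and announced before round 1. Reports and beliefs then follow rules $(\sigma^c,\mu^c)$. An equilibrium satisfies Definition 2.1(i) on average over seeds, (ii) against all public policies, and (iii)–(iv) for every seed.

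**Theorem 4.2** (Public randomization; Anonymous, 2027, Proposition F.4 and Theorem 5.4). *Assume (A1) and (A2), and suppose a welfare-feasible control exists. Then this variant has an equilibrium, and all its equilibria have value $\mathrm{OPT}_{\rm nf}(\epsilon)$. Moreover, the following are equivalent:*

**(a)** *Every equilibrium has value $\mathrm{OPT}(\epsilon)$.*

**(b)** $\mathrm{OPT}(\epsilon)=\mathrm{OPT}_{\rm nf}(\epsilon)$.

**(c)** *For some public policy and off-path beliefs, truthful reporting is welfare-feasible, yields value $\mathrm{OPT}(\epsilon)$, and satisfies user optimality for every seed.*

*Proof sketch.* The path argument turns each seed into a fixed menu, so the interaction reduces to a lottery over menus. See Appendix B.2.

## 5 CONCLUSION AND FUTURE WORK

Equilibrium collapse follows from a path along which one type's continuation value does not increase. Without outcome determinacy, such a path controls only one of the items that another type may receive, and Anonymous (2027, Propositions F.5 and F.6) shows that collapse can then fail. A natural next question is how the assistant's gain depends on the amount of randomness left in the terminal items.

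## A OMITTED PROOFS FOR SECTION 3

We first derive the two consequences of user optimality, and then compare values.

**Lemma A.1** (One-path lemma). *Assume (A1), and let $(\pi,\sigma,\mu)$ satisfy user optimality.*

**(a)** *If it is outcome-determinate, then $x^\star(\hat A,\eta)=\phi(\eta)$ for all $\eta\in\mathcal E_+$.*

**(b)** *If (A3) holds, it is outcome-determinate.*

*Proof.* Fix $\eta\in\mathcal E_+$. This type sends only maximizing reports, so at every nonterminal state

$$V_\eta(z)=\sum_S\pi(S\mid z)\,\max_y V_\eta(z[S,y]).\tag{1}$$

An average is at least its smallest term. Hence some slate $S$ with $\pi(S\mid z)>0$ satisfies $V_\eta(z[S,y])\le V_\eta(z)$ for every report $y$. Call such a slate *low* at $z$. On any play whose slates are all low,

$$\max_{x\in A_{T+1}}U_\eta(x)=V_\eta(z_{T+1})\le V_\eta(z_T)\le\dots\le V_\eta(z_1).\tag{2}$$

**(a)** Let $\zeta\in\mathcal E_+$. Build a play by taking, in each round, a low slate and then any report that $\zeta$ sends with positive probability. This play has positive probability given type $\zeta$, so its terminal menu contains $\phi(\zeta)$. By (2),

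$$U_\eta(\phi(\zeta))\le V_\eta(z_1)=U_\eta(\phi(\eta)).$$

Thus $\phi(\eta)$ maximizes $U_\eta$ on $\hat A$, and by (A1) it is the only maximizer.

**(b)** Under (A3), the single slate that $\pi$ uses at each state must be low. So (2) holds with probability one: the terminal utility of type $\eta$ never exceeds its own mean $V_\eta(z_1)$. It therefore equals that mean with probability one. By (A1), only one item has this utility. ∎

*Proof of Theorem 3.1.* Part (b) is Lemma A.1(b), so we turn to (a).

Consider a control that follows a fixed slate sequence ending at $\hat A$, with arbitrary feasible slates off that sequence. By Lemma A.1(a), it gives every type in $\mathcal E_+$ its equilibrium item, so it has the equilibrium's value and loss. It is thus welfare-feasible, and the equilibrium value is at most $\mathrm{OPT}_{\rm nf}(\epsilon)$.

Conversely, any control $\kappa$ is a policy that ignores the belief. It produces the slates $S_1,\dots,S_T$ with probability $\prod_t\kappa_t(S_t\mid A_t)$, whatever the type and however reports are generated. Its value and loss are therefore the same under $\sigma$ as under any other feedback. Using it against $\sigma$, assistant optimality shows that the equilibrium value is at least $\mathrm{OPT}_{\rm nf}(\epsilon)$. Using it under truthful feedback shows that $\mathrm{OPT}(\epsilon)\ge\mathrm{OPT}_{\rm nf}(\epsilon)$. ∎

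**Remark A.1** (Beyond expected utility). Keep the terminal values of $V_\eta$, but require only that $V_\eta(z)$ lie between the least and the greatest of the numbers $\max_yV_\eta(z[S,y])$ with $\pi(S\mid z)>0$. Define user optimality using these values. This covers, for example, users who judge each random slate by its worst or median realization.

Theorem 3.1 still holds. Low slates exist, so (2) is unchanged. Taking instead the slates with the greatest number, together with $\eta$'s own reports, gives a positive-probability play for $\eta$ on which $V_\eta$ never falls. Outcome determinacy then yields $V_\eta(z_1)\le U_\eta(\phi(\eta))$, which suffices for Lemma A.1(a). Under (A3), $V_\eta$ is constant along every positive-probability play for $\eta$, which gives Lemma A.1(b). The rest of the proof does not involve $V_\eta$.

## B OMITTED PROOFS FOR SECTION 4

Throughout this appendix, $\kappa^\star$ is a welfare-feasible control of value $\mathrm{OPT}_{\rm nf}(\epsilon)$. It exists because value and loss are continuous on the compact set of controls. Both proofs use the following instance of the construction of Derman & Strauch (1966); compare Anonymous (2027, Lemma F.2).

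**Lemma B.1** (Memoryless implementation). *For any random feasible slate sequence independent of the type, some control has the same value and loss.*

*Proof.* Set $\kappa_t(S\mid A)=\mathbb P(S_t=S\mid A_t=A)$, using any feasible distribution when $\mathbb P(A_t=A)=0$. For both the given sequence and $\kappa$, the law $m_t$ of $A_t$ starts at the point mass on $\varnothing$ and satisfies

$$m_{t+1}(B)=\sum_{(A,S):\,A\cup S=B}m_t(A)\,\kappa_t(S\mid A).$$

The two terminal menus thus have the same law, and both are independent of the type. ∎

### B.1 Proof of Theorem 4.1

In any equilibrium, $\kappa^\star$ is a welfare-feasible deviation, so the value is at least $\mathrm{OPT}_{\rm nf}(\epsilon)$.

Now let the assistant use $\kappa^\star$, and let every type report uniformly from the current menu. All reports have positive probability, and Bayes' rule keeps the belief at $p$. The next state does not depend on the report, so user optimality holds. Against these reports, any policy generates slates independently of the type, since no transition probability involves the type. Lemma B.1 then gives assistant optimality. This is an equilibrium of value $\mathrm{OPT}_{\rm nf}(\epsilon)$. ∎

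### B.2 Proof of Theorem 4.2

**Upper bound.** Take a public policy and rules $(\sigma^c,\mu^c)$ satisfying welfare feasibility and, for each seed, user optimality. We do not assume assistant optimality. By the two parts of Lemma A.1, each seed $c$ has a menu $\hat A_c$ from which every type in $\mathcal E_+$ selects the item it obtains under that seed. Draw $c\sim\nu$, reveal $\hat A_c$ in round 1, and add nothing afterward, as (A2) permits. This preserves value and loss, and the slates are independent of the type. By Lemma B.1, the value is at most $\mathrm{OPT}_{\rm nf}(\epsilon)$.

**Lower bound and existence.** Assign a nonempty menu to each seed, using every such menu at least once. Let $\pi^c$ reveal the menu of seed $c$ in round 1 and nothing afterward. Choose $\nu$ so that this menu has the terminal-menu law of $\kappa^\star$, and call the resulting public policy $\pi^{\rm nf}$.

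Under any reporting rule, $\pi^{\rm nf}$ is welfare-feasible, has value $\mathrm{OPT}_{\rm nf}(\epsilon)$, and leaves the user indifferent among reports. It is always an available deviation, so every equilibrium has value at least $\mathrm{OPT}_{\rm nf}(\epsilon)$. With uniform reports it is itself an equilibrium, because every public deviation then generates slates independently of the type and Lemma B.1 applies.

**Equivalences.** Equilibria exist and all have value $\mathrm{OPT}_{\rm nf}(\epsilon)$, so (a) and (b) are equivalent. If (b) holds, $\pi^{\rm nf}$ witnesses (c). If (c) holds, the upper bound gives $\mathrm{OPT}(\epsilon)\le\mathrm{OPT}_{\rm nf}(\epsilon)$. The reverse inequality holds because $\kappa^\star$ is available under truthful feedback, so (b) follows. ∎

**Remark B.1** (Formulation of truthful optimality). Anonymous (2027, Definition F.12) expresses condition (c) through best-response continuation values, which are defined by recursion (1). Our values are defined by the recursion that follows the truthful report. The two formulations are equivalent: if truthful reports maximize either family of values at every reporting decision, then that family solves both recursions, and each recursion has a unique solution with the given terminal values.
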